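# Polynomial-Size Conic Formulations for Sums of Ratios with a Fixed Number of Denominator Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tawarmalani and Sahinidis gave a conic description of the convex envelope of $x/y$ over a rectangle. When the numerator depends on $n$ variables, their disjunctive construction has $2^n$ terms. We prove that, for every fixed $k$, the convex and concave envelopes of $\sum_{j=1}^k s_j(x)/y_j$ over a rational box have an exact second-order cone formulation of polynomial size, computable in polynomial time. The numerators $s_j$ are affine with rational coefficients of any sign, and the $y_j$ are separate variables whose ranges exclude zero. The construction folds an exponentially large subdivision tree by identifying its cells modulo small primes. For fixed $k$, it also approximates the simultaneous convex hull of all terms $x_i/y_j$ within $\varepsilon$ by a linear program of size polynomial in the input length and $\log(1/\varepsilon)$. When $k$ is unbounded, exact semidefinite formulations of polynomial size need not exist.

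**Key words:** Convex Envelopes, Fractional Programs, Extended Formulations, Second-Order Cone Programming, Disjunctive Programming

## 1. Introduction

This paper develops a technique for convexifying a sum of fractional terms as a whole. We study the function

$$f(x,y)=\sum_{j=1}^k\frac{s_j(x)}{y_j},\qquad s_j(x)=a_{j0}+\sum_{i=1}^n a_{ji}x_i, \tag{1}$$

over a box on which no $y_j$ vanishes. Thus $f$ is an arbitrary linear combination of the terms $x_i/y_j$ and $1/y_j$.

For $n=k=1$, Zamora and Grossmann [25] found the concave envelope in the positive quadrant. Tawarmalani and Sahinidis [22] found the convex envelope and expressed it by semidefinite constraints. For a vector $x$, they proposed convexifying one component at a time, which doubles the formulation at each step. Later work obtained envelopes in higher dimensions under submodularity assumptions [13, 14, 21], and related fractional hulls to polynomial ones [10]. Numerators with conflicting sign patterns fall outside the submodular theory. To our knowledge, no exact formulation of polynomial size was known for (1), even with two denominators.

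For fixed $k$, minimizing $f$ plus a linear function reduces to enumerating the regions of a hyperplane arrangement, as in [1]. The arrangement changes with the linear function, however, so it does not supply a relaxation that can be placed in a larger model. In general, an efficient algorithm does not imply a small formulation [18].

In Section 3, we prove that for fixed $k$ and rational data the convex hull of the graph of (1) has an exact second-order cone formulation of polynomial size (Theorem 3.6). This gives both envelopes. We also show that the restriction on $k$ cannot be dropped.

The idea comes from branch and bound. For any one objective, only polynomially many cells of the $y$-box survive at each depth, provided the coordinates are split at suitable rates. Some small prime therefore distinguishes the surviving cells and their children. We merge cells whose indices agree modulo that prime, and prove that the merging does not weaken the bound. Imposing the merged formulation for all small primes serves all objectives at once.

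In Section 4, still with $k$ fixed, we treat three further cases: the simultaneous hull of the terms $x_i/y_j$, affine denominators in separate blocks of variables with small integer coefficients, and a class of rational functions that are strongly convex in $y$. The second result is exact. The other two are linear approximations of size polylogarithmic in the inverse error.

## 2. Overview of Bernstein Relaxations

This section collects standard material. A *conic formulation* of a set is a system of linear constraints and $2\times2$ linear matrix inequalities whose solution set projects onto it. Each such matrix inequality is a second-order cone constraint. The *size* is the number of variables and constraints. Formulations of finitely many compact convex sets combine into one for the convex hull of their union, with polynomial overhead [2].

Let $V=\{0,1\}^n$, where $n\ge1$, and fix a degree $D\ge2$. The Bernstein polynomials on $[0,1]^k$ are

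$$B_\alpha(r)=\prod_{j=1}^k\binom{D}{\alpha_j}r_j^{\alpha_j}(1-r_j)^{D-\alpha_j},\qquad \alpha\in\{0,\dots,D\}^k .$$

Let $\mathcal V$ be the space of polynomials $G(x,r)$ that are affine in $x$ and have degree at most $D$ in each $r_j$. We write $G=\sum_\alpha G_\alpha(x)B_\alpha(r)$ and call the affine functions $G_\alpha$ its *coefficients*. We use the following facts [8].

**(B1)** If a polynomial is affine in each $r_j$, its coefficient at $\alpha$ is its value at $r=\alpha/D$.

**(B2)** Let $\pi$ map $[0,1]^k$ onto a sub-box by increasing affine maps of the coordinates. For every $\alpha'$ there is a probability vector $\omega$, independent of $G$, such that $(G\circ\pi)_{\alpha'}=\sum_\alpha\omega_\alpha G_\alpha$. By (B1), $\sum_\alpha\omega_\alpha\,\alpha/D=\pi(\alpha'/D)$.

**(B3)** A product of polynomials with nonnegative coefficients has nonnegative coefficients in the basis of the summed degrees. In particular, a univariate quadratic that is nonnegative on $[0,1]$ and vanishes at an endpoint has nonnegative coefficients.

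DEFINITION 2.1. *We write $G\succeq0$ if $G_\alpha(x)\ge0$ for all $\alpha$ and all $x\in V$. The cone $\mathcal K$ consists of the linear functionals $\mu$ on $\mathcal V$ such that*

$$0\le\mu(x_iB_\alpha)\le\mu(B_\alpha)\qquad\text{for all } i,\alpha .$$

A functional is a vector of $(n+1)(D+1)^k$ linearization variables, and these inequalities are bound-factor products as in [20]. An affine function that is nonnegative on $V$ can be written as

$$g_0+\sum_{i=1}^n g_i\chi_i(x),\qquad g_0,\dots,g_n\ge0,\quad \chi_i\in\{x_i,\,1-x_i\}. \tag{2}$$

Hence $\mu(G)\ge0$ whenever $\mu\in\mathcal K$ and $G\succeq0$. By an *evaluation* we mean a functional $G\mapsto G(x,r)$ with $x\in V$ and $r\in[0,1]^k$. All evaluations belong to $\mathcal K$.

## 3. Sums of Ratios

Section 3.1 constructs the folded formulation and proves a general bound for it. Section 3.2 shows that the bound applies to the valid inequalities of (1), and Section 3.3 removes the error left at the last level. Section 3.4 assembles the formulation. Section 3.5 compares it with earlier results.

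### 3.1. FOLDING A SUBDIVISION TREE

Fix integers $C,T\ge1$ and a real number $\eta_0>0$, and put

$$b=4CD(n+1),\qquad \eta_t=\eta_0b^{-2t},\qquad \theta_t=4CDb\,\eta_t .$$

These choices give

$$(n+1)\theta_{t+1}=\eta_t,\qquad \theta_t\ge2\eta_t. \tag{3}$$

Choose *delays* $\tau\in\{0,\dots,T\}^k$. The cube $[0,1]^k$ is the only cell of level $0$. To pass from level $t$ to level $t+1$, split coordinate $j$ into $b$ equal parts if $t\ge\tau_j$, and leave it unchanged otherwise. A cell of level $t$ has side lengths

$$h_{t,j}=b^{-\max\{0,\,t-\tau_j\}}.$$

A child is specified by a digit vector $e$, with $e_j\in\{0,\dots,b-1\}$ in the split coordinates and $e_j=0$ in the others. The map $\pi_{t,e}$ sends $r_j$ to $(e_j+r_j)/b$ in the split coordinates and fixes the others. Composing these maps along the path to a cell $Q$ expresses $G$ in the local coordinates of $Q$. We denote the result by $G^Q$.

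Give the root index $0$. If $Q$ has index $\iota$, give its child $e$ the index $b^k\iota+\langle e\rangle$, where $\langle e\rangle=\sum_je_jb^{j-1}$. Distinct cells of one level have distinct indices, all below $b^{kT}$.

Let $p$ be a prime, and let $\mathcal E\subseteq\mathcal K$ be a convex cone containing the evaluations. Define $\mathcal N(\tau,p,\mathcal E)$ as the cone of all $\nu\in\mathcal K$ for which the following system is solvable, where $0\le t<T$ and $\sigma,\sigma'\in\mathbb Z_p$:

$$\left.\begin{aligned}
&\nu_{0,0}=\nu,\qquad \nu_{0,\sigma}=0\quad(\sigma\ne0)\\
&\nu_{t,\sigma}(G)=\sum_e\mu_{t,\sigma,e}(G\circ\pi_{t,e})\quad\text{for all }G\in\mathcal V\\
&\nu_{t+1,\sigma'}=\sum_{(\sigma,e):\ b^k\sigma+\langle e\rangle\equiv\sigma'}\mu_{t,\sigma,e}\\
&\mu_{t,\sigma,e}\in\mathcal K,\qquad \nu_{T,\sigma}\in\mathcal E.
\end{aligned}\right\} \tag{4}$$

This is a flow of functionals through a network with $p$ nodes per level and at most $Tpb^k$ arcs. Every evaluation belongs to $\mathcal N(\tau,p,\mathcal E)$: follow a chain of cells containing the point, and evaluate at its local coordinates.

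DEFINITION 3.1. *Let $G\in\mathcal V$. A cell $Q$ of level $t$ is* live *if $G^Q_\alpha(x)<\theta_t$ for some $\alpha$ and some $x\in V$. We call $G$* $N$-regular *if the following hold for $0\le t\le T$.*

*(a) For each cell $Q$ of level $t$ and each $x\in V$, there is an affine function $\ell\ge0$ on $[0,1]^k$ such that*

$$\ell(\alpha/D)-\eta_t\le G^Q_\alpha(x)\le C\,\ell(\alpha/D)+\eta_t\qquad\text{for all }\alpha .$$

*(b) At most $N$ cells of level $t$ are live.*

THEOREM 3.2. *Let $G$ be $N$-regular. There are a prime $p$ among the first $kT^2N^2b^{2k+1}$ primes and polynomials $R_\sigma\in\mathcal V$ such that every solution of (4) satisfies*

$$\nu(G)\ge\sum_{\sigma\in\mathbb Z_p}\nu_{T,\sigma}(R_\sigma). \tag{5}$$

*Each $R_\sigma$ either is the constant $\theta_T$ or satisfies, for some cell $Q$ of level $T$,*

$$(R_\sigma)_\alpha(x)\ge\min\{G^Q_\alpha(x),\theta_T\}\qquad\text{for all }\alpha\text{ and }x\in V. \tag{6}$$

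*In particular, $\nu(G)\ge-\eta_T\,\nu(1)$.*

*Proof.* We assign a polynomial to each node of the network so that it decreases along every arc.

*Step 1: the prime.* By (B2), the parent of a live cell is live. At each level, the live cells have at most $Nb^k$ children in total. The difference of two of their indices has fewer than $kTb$ prime divisors. Over all pairs and levels, fewer than $kT^2N^2b^{2k+1}$ primes divide such a difference. Choose $p$ to divide none of them. At each level, the children of live cells then have distinct residues modulo $p$.

*Step 2: truncation.* Let $Q$ have level $t$. By (a), $G^Q_\alpha+\eta_t$ has a representation (2). Replace every $g_i$, including $g_0$, by $\min\{g_i,\theta_t+\eta_t\}$, and subtract $\eta_t$. Call the result $R^Q_\alpha$, and put $R^Q=\sum_\alpha R^Q_\alpha B_\alpha$. Since the $\chi_i$ take only the values $0$ and $1$ on $V$,

$$\min\{G^Q_\alpha,\theta_t\}\le R^Q_\alpha\le\min\{G^Q_\alpha,\,2(n+1)\theta_t\}\qquad\text{on }V. \tag{7}$$

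*Step 3: passing to a child.* Let $Q'$ be the child of $Q$ with digit $e$. We claim that

$$(R^Q\circ\pi_{t,e})_{\alpha'}(x)\ge\min\{G^{Q'}_{\alpha'}(x),\,2\eta_t\}\qquad(x\in V). \tag{8}$$

Fix $x$ and $\alpha'$, and take $\omega$ from (B2). If $G^Q_\alpha(x)\le\theta_t$ throughout the support of $\omega$, then $R^Q_\alpha(x)=G^Q_\alpha(x)$ there, and (8) follows.

Otherwise take $\ell$ from (a). Let $A$ be the largest value of $\ell(\alpha/D)$ on the support of $\omega$. Then $A\ge A_0:=(\theta_t-\eta_t)/C$.

The coordinates of $\bar r=\sum_\alpha\omega_\alpha\,\alpha/D=\pi_{t,e}(\alpha'/D)$ are multiples of $1/(bD)$. Write $\ell$ as a nonnegative combination of $1$ and functions $\rho_j\in\{r_j,1-r_j\}$. For each $j$, either $\rho_j(\bar r)\ge1/(bD)$, or $\rho_j(\alpha/D)=0$ throughout the support. Hence $A\le bD\,\ell(\bar r)$.

By (7) and (a), every $\alpha$ in the support satisfies

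$$R^Q_\alpha(x)\ge\min\{\ell(\alpha/D),A_0\}-\eta_t\ge\frac{A_0}{A}\,\ell(\alpha/D)-\eta_t .$$

Averaging with the weights $\omega$ gives at least

$$\frac{A_0}{bD}-\eta_t=3\eta_t-\frac{\eta_t}{CbD}\ge2\eta_t .$$

This proves (8).

*Step 4: the node polynomials.* Put $R_{t,\sigma}=R^Q$ if a live cell $Q$ of level $t$ has residue $\sigma$. By Step 1, there is at most one such cell. If there is none, put $R_{t,\sigma}=\theta_t$. We show that every arc from $(t,\sigma)$ to $(t+1,\sigma')$ satisfies

$$R_{t,\sigma}\circ\pi_{t,e}-R_{t+1,\sigma'}\succeq0. \tag{9}$$

By (3) and (7), all coefficients of $R_{t+1,\sigma'}$ are at most $2\eta_t$ on $V$. This settles the case $R_{t,\sigma}=\theta_t$.

Suppose that $R_{t,\sigma}=R^Q$ with $Q$ live, and let $Q'$ be the child of $Q$ with digit $e$. If $Q'$ is live, then $R_{t+1,\sigma'}=R^{Q'}$, and (9) follows from (7) and (8). If $Q'$ is not live, Step 1 shows that no live cell has residue $\sigma'$. Thus $R_{t+1,\sigma'}=\theta_{t+1}$, while the right side of (8) is at least $\theta_{t+1}$. This proves (9).

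Apply $\mu_{t,\sigma,e}$ to (9) and sum over the arcs of one level. By (4), $\sum_\sigma\nu_{t,\sigma}(R_{t,\sigma})$ is nonincreasing in $t$. Since $G-R_{0,0}\succeq0$, we obtain (5) and (6) with $R_\sigma=R_{T,\sigma}$. The last assertion follows because $R_\sigma+\eta_T\succeq0$ and $\sum_\sigma\nu_{T,\sigma}(1)=\nu(1)$. ∎

The live cells and the truncations occur only in the proof. The system (4) does not depend on them.

### 3.2. VALID INEQUALITIES FOR A SUM OF RATIOS

We return to (1) with rational data. By affine changes of the $x_i$ and by scaling the $y_j$ and $f$, we may assume that $x\in[0,1]^n$, that the $a_{ji}$ are integers, and that the bounds on $y$ are positive integers. A fixed $y_j$ contributes an affine term and can be removed. Let $W\ge2$ be an integer that bounds every $y_j$ and every sum $\sum_{i=0}^n|a_{ji}|$. We can take $\log W$ polynomial in the input length.

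Cut each range of $y_j$ at the powers of two. This produces at most $(1+\log_2W)^k$ boxes $Y=\prod_j[y_j^L,y_j^U]$, with integer bounds satisfying $y^L_j<y_j^U\le2y_j^L$. Fix one of them and put

$$y_j=y_j^L+(y_j^U-y_j^L)r_j,\qquad w=\prod_j\frac{y_j}{y_j^L},\qquad \hat w_j=\prod_{i\ne j}\frac{y_i}{y_i^L}.$$

The functions $w$ and $\hat w_j$ take values in $[1,2^k]$. From now through Section 4.2, we use

$$D=2,\qquad C=2^k,\qquad \gamma_t=W^2b^{-2t},\qquad \eta_t=k2^k\gamma_t .$$

A linear inequality valid for the graph of $f$ gives an inequality of the form

$$S(x,y)=c(x)+\sum_j\varphi_j(x,y_j)\ge0\ \text{ on }[0,1]^n\times Y,\qquad \varphi_j=\frac{s_j(x)}{y_j}+d_jy_j, \tag{10}$$

where $c$ and the $s_j$ are affine. In this subsection their coefficients may be any real numbers. Note that $wS\in\mathcal V$.

Call $j$ *inactive* if, for every $x\in V$, the function $\varphi_j(x,\cdot)$ attains its minimum over $[y_j^L,y_j^U]$ at an endpoint. This holds when $d_j\le0$, since $\varphi_j$ is then concave in $1/y_j$.

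Inactive indices can be eliminated. Suppose that all indices outside a set $J$ are inactive, and let $w^J=\prod_{j\in J}y_j/y_j^L$. Expanding in the Bernstein basis of the variables outside $J$ gives

$$wS=\sum_\beta\zeta_\beta\,B_\beta\,w^JS^\beta,\qquad 1\le\zeta_\beta\le2^k, \tag{11}$$

where the $\zeta_\beta$ are the coefficients of $w/w^J$ and

$$S^\beta=c(x)+\sum_{j\notin J}\frac{(y_j\varphi_j)_{\beta_j}}{(y_j)_{\beta_j}}+\sum_{j\in J}\varphi_j .$$

The subscripts $\beta_j$ denote univariate Bernstein coefficients. Each quotient is affine in $x$. For $x\in V$, it is at least $\min\varphi_j(x,\cdot)$, by (B3) applied to $y_j(\varphi_j-\min\varphi_j)$. Thus each $S^\beta$ is again a nonnegative function of the form (10), with denominators indexed by $J$.

We state the next three lemmas with all $k$ indices present. They hold with the same constants when there are fewer.

LEMMA 3.3. *Suppose that (10) holds and that*

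$$0<\kappa_j:=\frac{d_j(y_j^U-y_j^L)^2}{y_j^L}\le W^2\qquad\text{for all } j.$$

*Take $\tau_j=\max\{t\le T:\kappa_j\le\gamma_t\}$. Then $G=wS$ is $b^{5k}$-regular. Moreover, every cell $Q$ of level $t$ satisfies*

$$G^Q_\alpha(x)\ge\min_QS(x,\cdot)-\eta_t\qquad(x\in V). \tag{12}$$

*Proof.* The choice of delays gives

$$\kappa_jh_{t,j}^2\le\gamma_t\quad\text{for all }t\le T,\qquad \kappa_jh_{t,j}^2>\gamma_t/b^2\quad\text{for }\tau_j<t\le T. \tag{13}$$

Fix $x\in V$ and a cell $Q$ whose sides in the variables $y$ are $[y_j^-,y_j^+]$. Substitute

$$y_j=y_j^-+y_j^+-\frac{y_j^-y_j^+}{y_j}-\frac{(y_j-y_j^-)(y_j^+-y_j)}{y_j}$$

in each term $d_jy_j$. Without the last fractions, the resulting function is affine in the reciprocals $1/y_j$ and agrees with $S$ at the corners of $Q$. Let $\lambda_0\ge0$ be its smallest corner value. Expand it about that corner and multiply by $w$. In the local coordinates of $Q$ we get

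$$G^Q=\lambda_0w+\sum_j\lambda_j\rho_j\hat w_j-\sum_j\kappa_jh_{t,j}^2\,r_j(1-r_j)\hat w_j,$$

with $\lambda_j\ge0$ and $\rho_j\in\{r_j,1-r_j\}$. By (13), the coefficients of the last sum lie in $[0,\eta_t]$. The other terms are affine in each coordinate. By (B1), condition (a) holds with $\ell=\lambda_0+\sum_j\lambda_j\rho_j$, and (12) follows as well.

We now count live cells. The coefficient of each $x_i$ in $S$ is affine in the reciprocals $1/y_j$. An arrangement of $n$ hyperplanes in $\mathbb R^k$ has at most $(n+1)^k$ regions. Hence there is a set $V^*\subseteq V$ of at most $(n+1)^k$ points that contains a minimizer of $S(\cdot,y)$ for every $y$.

For $x\in V^*$, let $y^*$ minimize $S(x,\cdot)$ over $Y$. Then

$$\varphi_j(x,y_j)-\varphi_j(x,y_j^*)=\frac{d_j(y_j-y_j^*)^2}{y_j}+\frac{y_j^*}{y_j}\,\frac{\partial\varphi_j}{\partial y_j}(x,y_j^*)\,(y_j-y_j^*). \tag{14}$$

The last term is nonnegative by optimality. In the coordinates of the root, this gives $S(x,y)\ge\frac12\sum_j\kappa_j(r_j-r_j^*)^2$.

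By (12), a live cell of level $t$ contains a point at which $S(x,y)<2\theta_t$ for some $x\in V^*$. Since $b\ge2^{k+4}$, we have $\theta_t=k2^{2k+3}b\gamma_t\le b^4\gamma_t/32$. For $t>\tau_j$, (13) therefore yields $|r_j-r_j^*|<b^3h_{t,j}/2$. This leaves at most $b^4$ choices for side $j$ of the cell. For $t\le\tau_j$ there is one choice. The number of live cells is at most $(n+1)^kb^{4k}\le b^{5k}$. ∎

### 3.3. EXACTNESS AT THE LAST LEVEL

We now use the integrality of the $a_{ji}$. Assume that

$$W^{-2}<d_j<W\qquad\text{for all } j. \tag{15}$$

Then $0<\kappa_j\le W^2$, and we use the delays of Lemma 3.3. Let $T$ be the least positive integer for which

$$\delta:=2\theta_T+2kW^{5/2}\sqrt{\gamma_T}<W^{-5}/8. \tag{16}$$

Thus $T=O(\log W)$.

For a cell $Q$ of level $T$, let $V(Q)$ be the set of $x\in V$ such that $G^Q_\alpha(x)<\theta_T$ for some $\alpha$. By (13) and (15), the sides of $Q$ in the variables $y$ have length at most $W^{3/2}\sqrt{\gamma_T}$. Also $|\partial S/\partial y_j|\le2W$. Together with (12), this shows that

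$$S(x,y)\le\delta\qquad\text{for }x\in V(Q),\ y\in Q. \tag{17}$$

The set $V(Q)$ can be exponentially large. The information we need about its points is carried by the *signature* $m(x)\in\{-n,\dots,n\}^k$, defined by

$$m_j(x)=\sum_{i=1}^n\operatorname{sgn}(a_{ji})\,x_i .$$

LEMMA 3.4. *Let $x,x'\in V(Q)$ have the same signature. If $\varphi_j(x,\cdot)$ has a stationary point in side $j$ of $Q$, then $s_j(x')=s_j(x)$.*

*Proof.* Choose $y^0\in Q$ whose coordinate $j$ is that stationary point, so that $s_j(x)=d_j(y_j^0)^2$. Let $\Phi$ be the smallest face of $[0,1]^n$ containing $x$ and $x'$. For each vertex $x''$ of $\Phi$, the point $x+x'-x''$ belongs to $V$. Since $S$ is nonnegative and affine in $x$, (17) gives $S(x'',y^0)\le2\delta$.

The interval $[y_j^L,y_j^U]$ has length at least one. Choose $\varsigma\in\{-1,1\}$ so that $y_j^0+\varsigma/2$ lies in it. Suppose that $\varsig(s_j(x'')-s_j(x))>0$ for a vertex $x''$ of $\Phi$. This number is an integer, so the derivative of $S(x'',\cdot)$ at $y^0$ along coordinate $j$, in direction $\varsigma$, is at most $-W^{-2}$. The second derivative is at most $2W$ on $Y$. A step of length $W^{-3}/2$ therefore reaches a point where

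$$S\le2\delta-\tfrac12W^{-5}+\tfrac14W^{-5}<0,$$

a contradiction.

Hence $x$ maximizes $\varsigma s_j$ over $\Phi$, which means that $\varsigma a_{ji}(x_i-x_i')\ge0$ for all $i$. The numbers $\varsigma\operatorname{sgn}(a_{ji})(x_i-x_i')$ are then nonnegative, and they sum to zero because $m_j(x)=m_j(x')$. All of them vanish, so $s_j(x)=s_j(x')$. ∎

Let $V_m$ be the set of points of $V$ with signature $m$. For nonempty $V_m$, let $\mathcal E_m$ be the cone of functionals $\mu$ satisfying

$$\left.\begin{aligned}
&\big(\mu(B_\alpha),\,\mu(xB_\alpha)\big)\in\operatorname{cone}\{(1,x):x\in V_m\}&&\text{for all }\alpha\\
&\begin{pmatrix}\mu(B_\beta)&\mu(r_jB_\beta)\\ \mu(r_jB_\beta)&\mu(r_j^2B_\beta)\end{pmatrix}\text{ is positive semidefinite}&&\text{for all }j,\beta,
\end{aligned}\right\} \tag{18}$$

where $B_\beta$ ranges over the Bernstein polynomials in the variables other than $r_j$. Put $\mathcal E^*=\sum_m\mathcal E_m$. This cone lies in $\mathcal K$ and contains all evaluations.

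The points of $V_m$ are the paths of an acyclic network whose nodes record the partial signature after each $x_i$. The first line of (18) is thus expressed by flows on $O(n(2n+1)^k)$ arcs, and $\mathcal E^*$ has a conic formulation of size $(2n)^{O(k)}$.

LEMMA 3.5. *Assume (10), (15) and (16), and let $G=wS$. If $R\in\mathcal V$ satisfies (6) for a cell $Q$ of level $T$, then $\mu(R)\ge0$ for all $\mu\in\mathcal E^*$.*

*Proof.* It suffices to take $\mu\in\mathcal E_m$. If $V_m\cap V(Q)$ is empty, all coefficients of $R$ are at least $\theta_T$ on $V_m$, and we are done.

Otherwise take $x\in V_m\cap V(Q)$. Let $I$ be the set of $j$ for which $\varphi_j(x,\cdot)$ has a stationary point $y_j^*$ in side $j$ of $Q$. By Lemma 3.4, neither $I$ nor these points depend on the choice of $x$. In the local coordinates of $Q$, define

$$F=w\sum_{j\in I}\frac{d_j(y_j-y_j^*)^2}{y_j}=\sum_{j\in I}\kappa_jh_{T,j}^2\,(r_j-r_j^*)^2\,\hat w_j .$$

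Each $\hat w_j$ has nonnegative coefficients, so the matrix inequalities in (18) give $\mu(F)\ge0$. The coefficients of $(r_j-r_j^*)^2$ are at most one, so (13) gives $F_\alpha\le\eta_T\le\theta_T$.

For $x\in V_m\cap V(Q)$, identity (14) yields

$$G^Q(x,\cdot)-F=w\min_QS(x,\cdot)+\sum_{j\notin I}w\,\big(\varphi_j(x,\cdot)-\min_Q\varphi_j(x,\cdot)\big).$$

For $j\notin I$, the minimum of $\varphi_j$ is attained at an endpoint of the side. By (B3), the right side has nonnegative coefficients, so $F_\alpha\le G^Q_\alpha(x)$. For $x\in V_m\setminus V(Q)$, the same inequality follows from $G^Q_\alpha(x)\ge\theta_T$.

By (6), all coefficients of $R-F$ are now nonnegative on $V_m$. The first line of (18) gives $\mu(R)\ge\mu(F)\ge0$. ∎

### 3.4. SECOND-ORDER CONE REPRESENTATION

For each box $Y$, let $\mathcal M_Y$ be the cone of all $\nu\in\mathcal K$ such that

$$\big(G\mapsto\nu(B_\beta G)\big)\in\mathcal N(\tau,p,\mathcal E^*) \tag{19}$$

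for every choice of

- a nonempty set $J\subseteq\{1,\dots,k\}$,
- a Bernstein polynomial $B_\beta$ in the variables outside $J$,
- delays $\tau\in\{0,\dots,T\}^J$, and
- one of the first $\Pi=kT^2b^{12k+1}$ primes $p$.

In (19), the polynomial $G$ and the cones on the right involve only $x$ and the variables $r_j$ with $j\in J$. Our formulation is

$$(1,x,y,z)=\sum_Y\big(\nu_Y(w),\,\nu_Y(wx),\,\nu_Y(wy),\,\nu_Y(wf)\big),\qquad \nu_Y\in\mathcal M_Y, \tag{20}$$

where each summand uses the weight $w$ and the coordinates of its own box.

Every point $(x,y,f(x,y))$ with $x\in V$ satisfies (20): use the evaluation at that point, divided by $w(y)$, in one box containing $y$. Since $f$ is affine in $x$, the projection of (20) contains the convex hull of the graph.

For the reverse inclusion, take a linear inequality valid for this compact hull. Scale its $z$-coefficient to $1$, $-1$ or $0$. On each box $Y$, it has the form (10) with numerators $s_j$, $-s_j$ or $0$. Lemmas 3.4 and 3.5 apply in all three cases: a sign change preserves the partition into the sets $V_m$, and Lemma 3.4 is trivial for zero numerators.

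Let $J=\{j:W^{-2}<d_j<W\}$. Every other index is inactive. We have seen this for $d_j\le0$. If $d_j\ge W$, then $\varphi_j$ is nondecreasing. If $0<d_j\le W^{-2}$, then $\varphi_j$ is nonincreasing when its integer numerator is positive, and increasing otherwise.

Apply (11). If $J$ is empty, then $wS\succeq0$. Otherwise Lemma 3.3, Theorem 3.2 and Lemma 3.5 show that, for each $\beta$, one of the constraints (19) implies $\nu_Y(B_\beta w^JS^\beta)\ge0$. In both cases $\nu_Y(wS)\ge0$. Summing over $Y$ shows that every solution of (20) satisfies the given inequality.

There are at most $(1+\log_2W)^k4^k(T+1)^k\Pi$ constraints (19), and each prime used is $O(\Pi^2)$. All coefficients come from the substitutions $\pi_{t,e}$ and the polynomials in (20). They are rational, and for fixed $k$ they are computable in polynomial time. This proves the main result.

THEOREM 3.6. *Let $f$ be given by (1), with rational coefficients, on a rational box where no $y_j$ vanishes. Let $W$ be as in Section 3.2. Then (20) is an exact conic formulation of the convex hull of the graph of $f$, of size*

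$$(2^kn\log_2W)^{O(k)}.$$

*In particular, for fixed $k$, the convex and concave envelopes of $f$ have exact second-order cone formulations that can be constructed in polynomial time.*

The statement about the convex envelope also holds when $y>0$ and each numerator is a sum of univariate concave functions with rational endpoint values. As in [22, Section 4.2], replacing these functions by their secants leaves the convex envelope unchanged.

### 3.5. RELATION TO EARLIER WORKS

For scalar $x$, the convex envelope of (1) is the sum of the envelopes of its terms [22, Theorem 4.1]. With two numerator variables this fails, so results for a single ratio do not yield Theorem 3.6.

EXAMPLE 3.7. *Consider*

$$f=\frac{1+4x_1+4x_2}{y_1}+\frac{5+4x_1-4x_2}{y_2}$$

*on $[0,1]^2\times[1/3,2]^2$, at $x=(1/2,1/2)$ and $y=(1,1)$. The envelope is the least expected value of $f$ over distributions with this mean and with $x$ binary. Given the distribution of $x$, the Cauchy–Schwarz inequality shows that the least expected value of $s_j/y_j$ is $(\mathbb E\sqrt{s_j})^2$. It is attained at $y_j=\sqrt{s_j}/\mathbb E\sqrt{s_j}$, which lies within the bounds.*

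*If $x_1=x_2$ with probability $q$, the two terms contribute*

$$\big(2q+\sqrt5\,(1-q)\big)^2\qquad\text{and}\qquad\big(2(1-q)+\sqrt5\,q\big)^2 .$$

*Convexifying the ratios separately gives $4+4=8$. The envelope of the sum must use one value of $q$, and equals $9/2+2\sqrt5\approx8.97$.*

Several general conic representability results are known, but their formulations can be exponential. This is the case for one quadratic equation over a polytope [19]. In box-constrained quadratic programming, the formulations of [6, 12] grow exponentially with the number of neighbors of a variable having a positive square term. In (1), each $y_j$ may interact with all $n$ variables $x_i$. The results of [14] reduce conic sets with shared binary variables to a joint hull of set functions, which is explicit when those functions are submodular.

The ingredients of our construction have precedents. The weight $w$ implements the Charnes–Cooper transformation [4], used for convex hulls in [10]. Digit expansions appear in [23], and logarithmic dependence on accuracy in [3]. Flow formulations of dynamic programs and their convex analogues appear in [16, 17]. Counting live cells is the subject of the cluster problem [7], and the truncation in (7) is a form of coefficient reduction [5]. Hashing modulo primes is classical [9], and hash families were used for extended formulations in [11]. The new step is Theorem 3.2, which controls the flow that enters a live node from a different cell with the same residue.

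We close this section by showing that $k$ must be restricted. Lee, Raghavendra and Steurer [15] proved that every semidefinite extended formulation of the correlation polytope $\operatorname{conv}\{\xi\xi^{\mathsf T}:\xi\in\{0,1\}^k\}$ has matrix order $2^{\Omega(k^{2/13})}$.

PROPOSITION 3.8. *There are functions (1) on $[0,1]^n\times[1,2]^k$, with $n=k(k+1)/2$ and integer coefficients of magnitude $O(k)$, for which every semidefinite formulation of the convex hull of the graph has order $2^{\Omega(k^{2/13})}$.*

*Proof.* Use numerator variables $x_i$ and $x_{ij}$ for $i<j$, and put $\xi_j=2/y_j-1\in[0,1]$. Let

$$P=k\sum_i\big[x_i(1-\xi_i)+(1-x_i)\xi_i\big]+\sum_{i<j}\big[x_i\xi_j-2x_{ij}(\xi_i+\xi_j)+3x_{ij}\big].$$

Consider binary $x$ and $\xi$. If $x_i=\xi_i$, the bracket indexed by $(i,j)$ is nonnegative, and vanishes exactly when $x_{ij}=\xi_i\xi_j$. If $x_i\ne\xi_i$, each of the at most $k-1$ such brackets is at least $-1$, while the first sum contributes $k$. By multilinearity, $P\ge0$ on the whole box.

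Add $\sum_j(3-y_j-2/y_j)$, which is nonnegative and vanishes exactly when $\xi$ is binary. The result is a function (1) plus an affine function. Its zeros satisfy $x_i=\xi_i$ and $x_{ij}=\xi_i\xi_j$, and every binary $\xi$ occurs. The hull therefore has a face that projects onto the correlation polytope. ∎

## 4. Generalizations

Theorem 3.2 does not use the special form of (1). This section gives three further consequences of the construction.

### 4.1. SIMULTANEOUS HULL OF THE TERMS $x_i/y_j$

A model may use the same fractional terms in many constraints. The relevant set is then

$$\mathcal Z=\operatorname{conv}\Big\{\big(x,\ y,\ (1/y_j)_j,\ (x_i/y_j)_{i,j}\big)\Big\},$$

where $x\in[0,1]^n$ and, after scaling, $y$ ranges over a box with integer bounds in $[1,W]$.

Replace $\mathcal E^*$ by $\mathcal K$ in (19), and use the coordinates of $\mathcal Z$ in (20). The result is a linear program whose projection contains $\mathcal Z$.

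Take an inequality valid for $\mathcal Z$ whose nonconstant coefficients have $\ell_1$-norm one. It has the form (10) with $|d_j|\le1$. Eliminate the indices with $d_j\le0$ by (11). For the remaining ones, $0<\kappa_j\le W$. Lemma 3.3 and the last assertion of Theorem 3.2 give

$$\nu_Y(wS)\ge-\eta_T\sum_\beta\zeta_\beta\,\nu_Y(B_\beta)\ge-2^k\eta_T\,\nu_Y(w).$$

Since $\sum_Y\nu_Y(w)=1$, the inequality is violated by at most $2^k\eta_T$. Choose $T$ so that $2^k\eta_T\le\varepsilon$. Separation now gives the following result.

THEOREM 4.1. *For $0<\varepsilon<1$, there is a linear program of size $\big(2^kn\log_2(W/\varepsilon)\big)^{O(k)}$ whose projection contains $\mathcal Z$ and lies within $\ell_\infty$-distance $\varepsilon$ of it.*

### 4.2. AFFINE DENOMINATORS IN SEPARATE BLOCKS

Suppose that each denominator in (1) is a nonconstant affine function

$$y_j=q_{j0}+\sum_{i=1}^{n_j}q_{ji}v_{ji},\qquad v_j\in[0,1]^{n_j},$$

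with integer coefficients and no zero on its cube. Assume that the blocks $v_j$ are disjoint from one another and from $x$. Sums of variables are the simplest example.

COROLLARY 4.2. *For fixed $k$, the convex hull of the graph of $f$ in the variables $(x,v)$ has an exact conic formulation of size polynomial in the input length and in $\sum_j\sum_{i\ge1}|q_{ji}|$.*

*Proof.* For fixed $x$ and $y$, the function $f$ is constant on the polytope of corresponding points $v$. A vertex of that polytope has at most one fractional coordinate in each block, and this coordinate has a nonzero coefficient $q_{ji}$. Such vertices generate the hull.

In each block, choose a coordinate with nonzero coefficient that may be fractional. Also choose the integer contribution of the other, binary, coordinates. There are polynomially many choices. For each feasible one, the hull is affinely equivalent to the product of a set covered by Theorem 3.6 and $k$ convex hulls of binary vectors with a prescribed weighted sum. The latter have flow formulations that record partial sums. Combining the choices by disjunctive programming completes the proof. ∎

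### 4.3. RATIONAL FUNCTIONS CONVEX IN $y$

The next result allows the variables $y_j$ to interact.

THEOREM 4.3. *Fix $k$, $D$ and $C$. Let $f=P(x,y)/w(y)$ on $[0,1]^n\times[0,1]^k$, where $P\in\mathcal V$. Assume that $w$ has degree at most $D-1$ in each variable, with Bernstein coefficients of that degree in $[1,C]$. Assume also that the eigenvalues of $\nabla_y^2f$ lie in $[1,\Lambda]$ throughout the box. Then, for $0<\varepsilon<1$, there is a convex underestimator of $f$ within $\varepsilon$ of its convex envelope whose epigraph has a linear formulation of size polynomial in $n$, $\Lambda$ and $\log(2/\varepsilon)$.*

*Proof.* Take $r=y$, zero delays and $\mathcal E=\mathcal K$. Let $S\ge0$ be $f$ plus an affine function, and put $G=wS\in\mathcal V$.

Fix $x\in V$ and a cell of side $h=b^{-t}$. Raising a tangent plane of $S(x,\cdot)$ gives an affine function $\ell$ with $0\le\ell-S\le k\Lambda h^2$ on the cell. In particular, $\ell\ge0$. By (B1)–(B3), the coefficient of $w\ell$ at $\alpha$ lies between $\ell(\alpha/D)$ and $C\ell(\alpha/D)$, in local coordinates. The polynomial $w(\ell-S)$ is bounded by $Ck\Lambda h^2$. By equivalence of norms, its coefficients have magnitude at most $c_0\Lambda h^2$, where $c_0$ depends only on $k$, $D$ and $C$. Thus condition (a) of Definition 3.1 and inequality (12) hold with $\eta_0=c_0\Lambda$.

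By Warren's theorem [24], $n$ nonzero polynomials of fixed degree in a fixed number $k$ of variables have $O(n^k)$ strict sign patterns. Apply this to the coefficients of the $x_i$ in $G$. By continuity, some set of $O(n^k)$ points of $V$ contains a minimizer of $S(\cdot,y)$ for every $y$.

For each of these points, strong convexity gives $S(x,y)\ge\frac12\|y-y^*\|^2$, where $y^*$ minimizes $S(x,\cdot)$ on the cube. Every live cell therefore meets one of $O(n^k)$ balls of radius $2\sqrt{\theta_t}=O(\sqrt{n\Lambda}\,h)$. Condition (b) holds with $N=O\big(n^k(n\Lambda)^{k/2}\big)$.

Impose (4) for all the primes of Theorem 3.2, and project as in (20) with a single box. Since $w-1\succeq0$, every solution satisfies $\nu(wS)\ge-\eta_T\nu(w)=-\eta_T$. Take $T$ with $\eta_T\le\varepsilon$, and minimize $z$ for given $(x,y)$. This defines the required underestimator. ∎

## 5. Conclusions

With a fixed number of denominator variables and rational data, both envelopes of any linear combination of the terms $x_i/y_j$ over a box have exact second-order cone formulations of polynomial size. No submodularity or sign condition on the numerators is needed. The proof gives a general way to turn small, objective-dependent subdivision trees that satisfy Definition 3.1 into one small convex formulation.

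The polynomial bounds have large exponents, and we make no claim about practical performance. The size also depends on the bit length of the data. We leave open whether this dependence can be removed, and whether Corollary 4.2 holds with size polynomial in the input length alone. The exact results do not cover denominators that share variables with one another or with the numerators.
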